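# Parameter Convergence in Total Variation Restoration with the Discrepancy Principle: Larger Steps, and Faster Rates for All but Finitely Many Noise Levels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wen and Chan proved that their primal-dual algorithm finds a total variation (TV) restoration and its discrepancy parameter $\lambda^*$ when the step sizes satisfy $st\le1/16$. We weaken the hypothesis and strengthen the conclusion. We assume that the blur $H$ does not annihilate constants, and that the constraint is strictly feasible and excludes constant images. The algorithm then converges whenever $3s\nabla^T\nabla\prec\frac4tI+\frac13\lambda^*H^TH$. With a computable floor on the parameter, $\frac13$ can be replaced by $2$, which is optimal. For every observed image and all but finitely many noise levels, the parameter error is eventually bounded by a constant times the length of the last step. It is then $o(1/k)$ for invertible $H$ and $o(k^{-1/2})$ in general. For invertible $H$, worst-case examples show that the exponent $1$ is optimal, that exceptional noise levels occur, and that the optimal exponent for the image is only $1/2$.**

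***Index Terms*—Discrepancy principle, regularization parameter, total variation, primal-dual method, step size, convergence rate.**

## I. Introduction

A blurred and noisy $n_1\times n_2$ image is modelled as $g=Hf_{\rm clean}+\text{noise}$, with $H$ a known square matrix. TV restoration [1] estimates the clean image by solving

$$\min_f\ \mathrm{TV}(f)+\frac\lambda2\|Hf-g\|_2^2. \tag{1}$$

The outcome depends strongly on $\lambda$. If the noise level $c$ is known, Morozov's discrepancy principle [2] selects the Lagrange multiplier $\lambda^*$ of

$$\min_{f\in D}\mathrm{TV}(f),\qquad D=\{f:\|Hf-g\|_2^2\le c^2\}. \tag{2}$$

Wen and Chan [3] compute the image and the parameter in one loop, with a dual step size $s$ and a primal step size $t$. Their Theorem 1 states that both converge if $st\le1/16$. It gives no rate.

The step sizes of such methods have been studied extensively. The iteration is of alternating extragradient type [4]. With the primal and dual roles exchanged, it is a case of the method of Chen, Huang and Zhang [5], whose theorem allows $st\|\nabla\|^2<1$. For several related methods the bound $4/3$ is known and is tight [6], [7]. These conditions ignore the curvature of $D$. Lin and Deng [8] used the curvature of strongly convex constraints, together with lower bounds on the multiplier, to accelerate a different method.

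Less is known about the speed of $\lambda_k$. Averaged iterations with a Hölder error bound of exponent $\gamma<1$ converge at the rate $k^{-\gamma/(2-2\gamma)}$ [9], but $\gamma$ may be very small. Linear rates for conic problems require regularity of the solution [10]. Such regularity holds after generic perturbations of the objective and the constraints [11], which says nothing about a given image. Monotonicity alone bounds the parameter error by the square root of the optimality residual.

In this paper we assume that $H\mathbf 1\ne0$, and that the constraint in (2) is strictly feasible and excludes constant images. We improve the theorem of [3] in two ways.

First, the algorithm converges from every starting point if

$$3s\nabla^T\nabla\prec\frac4tI+\frac{\lambda^*}3H^TH. \tag{3}$$

For invertible $H$, this allows arbitrarily large products $st$. If $\lambda_k$ is kept above a floor computed from $s$, $t$ and $H$, it suffices that

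$$3s\nabla^T\nabla\prec\frac4tI+2\lambda^*H^TH. \tag{4}$$

Neither constant on the right of (4) can be increased.

Second, for every such $H$ and every $g$, the square-root loss occurs for at most finitely many $c$. For all other $c$, the error $|\lambda_k-\lambda^*|$ is eventually at most a constant times the length of the last step. No uniqueness or strict complementarity is needed. For invertible $H$ the results are as follows.

| Error | Every admissible $c$ | All but finitely many $c$ |
|---|---|---|
| image | $o(k^{-1/2})$ | $o(k^{-1/2})$ |
| parameter | $o(k^{-1/2})$ | $o(k^{-1})$ |

All four exponents are optimal in the worst case over data and starting points. For singular $H$ we prove half these exponents, with $Hf$ in place of the image, and do not claim optimality.

Section II studies approximate solutions of the primal-dual model. Section III contains the algorithm and the main theorem. Section IV gives the examples, and Section V concludes.

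## II. Primal-dual Model

### A. Notations

Let $X=\mathbb R^{n_1\times n_2}$ and $Y=X\times X$. Let $\nabla:X\to Y$ be the forward difference gradient with periodic or Neumann boundary conditions, and $\mathrm{div}=-\nabla^T$. The kernel of $\nabla$ consists of the constant images, and $\|\nabla\|^2\le8$. Let $A=\{p\in Y:|p_{i,j}|\le1\text{ for all }i,j\}$, with projection $P_A$ and normal cone $N_A$.

Euclidean inner products and norms carry the subscript $2$. Those without a subscript are weighted:

$$\langle f,f'\rangle=\langle f,f'\rangle_2/t,\qquad \langle p,p'\rangle=\langle p,p'\rangle_2/s,\qquad \|(f,p)\|^2=\|f\|^2+\|p\|^2.$$

The operator $K=-s\nabla$ then has adjoint $K^*=t\,\mathrm{div}$, and $\mathrm{TV}(f)=\max_{p\in A}\langle Kf,p\rangle$. We write $z=(f,p)$ and $r=Hf-g$. The letter $C$ denotes constants that may change from line to line.

We use the following facts [12].

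- Sets defined by first-order formulas from semialgebraic sets are semialgebraic. In $\mathbb R$ they are finite unions of points and intervals.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- For a semialgebraic function of $(c,\eta)$ there is an $N$ such that, for each $\eta$, at most $N$ points divide the $c$-range into intervals on which the function is $C^1$ and monotone.

### B. Exact and Approximate Solutions

Our standing assumption is

$$H\mathbf 1\ne0,\qquad c_-:=\min_f\|Hf-g\|_2<c<c_+:=\min_{a\in\mathbb R}\|aH\mathbf 1-g\|_2. \tag{5}$$

Then $\|f\|\le C(\mathrm{TV}(f)+\|Hf\|_2)$, so (2) has minimizers. Its value $T(c)$ is positive and bounded on $(c_-,c_+)$. Each minimizer $f^*$ has a $p^*\in A$ and a multiplier $\lambda^*\ge0$ with

$$K^*p^*+t\lambda^*H^Tr^*=0,\qquad Kf^*\in N_A(p^*). \tag{6}$$

We call $z^*=(f^*,p^*)$ a saddle point. Pairing (6) with $f^*$ gives $\lambda^*\langle g-Hf^*,Hf^*\rangle_2=T(c)$. Hence $\lambda^*>0$, $H^Tr^*\neq0$ and $\|r^*\|_2=c$. The minimizers form a convex set, so they all have the same $r^*$, and therefore the same $\lambda^*$.

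We call $(f,p,\lambda)$ an *$\eta$-solution* if $\|r\|_2=c$, $p\in A$, $\lambda\ge0$, and some $b\in N_A(p)$ makes the residual

$$m=(m_f,m_p)=(K^*p+t\lambda H^Tr,\ b-Kf) \tag{7}$$

satisfy $\|m\|\le\eta$.

**Lemma 1.** *There are $\eta_0>0$ and $C$, independent of $c$, such that every $\eta$-solution with $\eta\le\eta_0$ satisfies $\|f\|\le C$ and*

$$|\langle Kf,p\rangle-T(c)|\le C\eta,\qquad |\lambda\langle g-Hf,Hf\rangle_2-T(c)|\le C\eta. \tag{8}$$

*For every saddle point $z^*$, it also satisfies*

$$\lambda^*\|H(f-f^*)\|_2^2\le2\eta\|z-z^*\|. \tag{9}$$

*Proof:* Since $b\in N_A(p)$ and $A$ is bounded, $\langle Kf,p\rangle\ge\mathrm{TV}(f)-C\eta$. Since $\langle r,r-r^*\rangle_2\ge0$,

$$\langle Kf,p\rangle\le\langle Kf^*,p\rangle+\langle f-f^*,m_f\rangle\le T(c)+\eta\|f-f^*\|.$$

Thus $\|f\|\le C(1+\eta\|f\|)$, which bounds $f$ for small $\eta$. As $\mathrm{TV}(f)\ge T(c)$, the first part of (8) follows. The second follows by pairing $m_f$ with $f$. Finally, (6) and (7) give $\langle m,z-z^*\rangle\ge\frac12(\lambda+\lambda^*)\|r-r^*\|_2^2$. ∎

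For fixed $c$ and small $\eta$, Lemma 1 yields

$$\lambda=\Lambda(Hf)+O(\eta),\qquad \Lambda(y)=T(c)/\langle g-y,y\rangle_2. \tag{10}$$

The function $\Lambda$ is smooth near $Hf^*$, and $\Lambda(Hf^*)=\lambda^*$. Together with (9), this gives $|\lambda-\lambda^*|=O(\sqrt\eta)$.

### C. A Linear Error Bound for the Parameter

To remove the square root, we let $c$ vary and use the fact that $\lambda^*$ is a derivative of the optimal value. The phenomenon is akin to Verdier's regularity condition for definable sets [13]. We give a direct proof.

**Lemma 2.** *There is a finite set $E\subset(c_-,c_+)$, depending only on $H$ and $g$, with the following property. For each $c\in(c_-,c_+)\setminus E$ there is a $C$ such that every $\eta$-solution with $\eta\le\eta_0$ satisfies*

$$|\lambda-\lambda^*|\le C\eta. \tag{11}$$

*Proof:* If $\|r\|_2=c$, the component of $r$ in the range of $H$ has squared norm $c^2-c_-^2>0$. So for fixed $c$, $\|H^Tr\|_2$ is bounded away from zero, and (7) bounds $\lambda$. The $\eta$-solutions therefore form a nonempty compact set. Let $\Psi(c,\eta)$ be the maximum of $|\lambda-\lambda^*(c)|$ over this set. The function $\Psi$ is semialgebraic, and we choose a maximizer $(f,p,\lambda,b)$ semialgebraically in $(c,\eta)$.

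Fix $\eta\in[0,\eta_0]$. Divide $(c_-,c_+)$ into intervals on which the coordinates of $f$ and $p$ are $C^1$ and monotone, and $\lambda-\lambda^*$ does not change sign. The number of intervals is bounded independently of $\eta$.

Let a dot denote $d/dc$ on one such interval. From $\|r\|_2=c$ we get $\langle r,H\dot f\rangle_2=c$. The function $c'\mapsto\langle b(c),p(c')\rangle$ is maximal at $c'=c$, so $\langle b,\dot p\rangle=0$. Hence $\ell=\langle Kf,p\rangle$ satisfies

$$\dot\ell=\langle\dot f,K^*p\rangle+\langle Kf,\dot p\rangle=-\lambda c+\langle\dot f,m_f\rangle-\langle\dot p,m_p\rangle.$$

The case $\eta=0$ shows that $\dot T=-\lambda^*c$ outside a finite set, which we add to the division points. Subtracting,

$$c(\lambda-\lambda^*)=\frac d{dc}(T-\ell)+\langle\dot f,m_f\rangle-\langle\dot p,m_p\rangle.$$

Integrate over the interval. The first term contributes $O(\eta)$ by (8). The other two contribute $O(\eta)$ because the coordinates are bounded and monotone. The left side has constant sign, so summing over the intervals gives

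$$\int_{c_-}^{c_+}c\,\Psi(c,\eta)\,dc\le C\eta.$$

For each $c$, the semialgebraic function $\Psi(c,\eta)/\eta$ has a limit in $[0,\infty]$ as $\eta\downarrow0$. Let $E$ be the set where this limit is infinite. By Fatou's lemma $E$ has measure zero. It is semialgebraic, hence finite, and (11) holds outside it. Changing $s$ and $t$ changes residual norms by bounded factors, so it does not change $E$. ∎

Scaling $(f,g,c,\lambda)$ to $(af,ag,ac,\lambda/a)$ shows that $E(H,ag)=aE(H,g)$ for $a>0$. Thus, for a fixed $c$, the images $g$ with $c\in E(H,g)$ form a null set.

## III. Adaptive Regularization Parameter Selection

We allow a floor $\underline\lambda\ge0$ on the parameter. For $\underline\lambda=0$, the following is exactly Algorithm 2 of [3].

**Algorithm 1.** Given $z^0=(f^0,p^0)$, repeat for $k=0,1,\dots$:

1. Set $q^k=P_A(p^k-s\nabla f^k)$ and $y^k=f^k-t\,\mathrm{div}\,q^k$.
2. Let $\lambda_{k+1}$ be the least $\lambda\ge\underline\lambda$ for which $(I+t\lambda H^TH)^{-1}(y^k+t\lambda H^Tg)$ lies in $D$. Let $f^{k+1}$ be this image.
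3. Set $p^{k+1}=P_A(p^k-s\nabla f^{k+1})$.

Step 2 is well defined, since the discrepancy is continuous and nonincreasing in $\lambda$ with limit $c_-<c$. We assume

$$0\le\underline\lambda<\lambda^*,\qquad 3s\nabla^T\nabla\prec\frac4tI+\mu H^TH,\qquad \mu=\frac{\lambda^*+5\underline\lambda}3. \tag{12}$$

The matrix inequality says that

$$[d]^2:=\|d\|^2-\tfrac34\|Kd\|^2+\tfrac\mu4\|Hd\|_2^2$$

is positive definite. We write $[\cdot,\cdot]$ for the associated inner product.

### A. Convergence Analysis

Put $d^k=f^{k+1}-f^k$, $u^k=q^k-p^k$, $v^k=p^{k+1}-q^k$ and $w^k=Kd^k$. Nonexpansiveness of $P_A$ gives $\|v^k\|\le\|w^k\|$. The three steps give

$$\begin{aligned}a^k&:=Kf^k-u^k\in N_A(q^k),\\ n^{k+1}&:=t\lambda_{k+1}H^Tr^{k+1}=-d^k-K^*q^k,\\ b^{k+1}&:=Kf^{k+1}-u^k-v^k\in N_A(p^{k+1}).\end{aligned} \tag{13}$$

The residual (7) of $(z^{k+1},\lambda_{k+1})$ is therefore

$$m^{k+1}=(K^*v^k-d^k,\,-u^k-v^k),\qquad \|m^{k+1}\|\le C\|z^{k+1}-z^k\|. \tag{14}$$

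If $\lambda_k>\underline\lambda$, then $\|r^k\|_2=c$, so $(z^k,\lambda_k)$ is an $\|m^k\|$-solution.

Conversely, suppose that $(z^k,\lambda)$ is an $\eta$-solution for some $\lambda\ge\underline\lambda$. Then

$$\|d^k\|+\|u^k\|+\|v^k\|\le C\eta. \tag{15}$$

Indeed, the map $\Pi:y^k\mapsto f^{k+1}$ is the proximal map of $\frac12\underline\lambda\|Hf-g\|_2^2$ restricted to $D$, so it is nonexpansive. We have $p^k=P_A(p^k+Kf^k+m_p)$ and $f^k=\Pi(f^k-K^*p^k+m_f)$. Hence $\|u^k\|\le\|m_p\|$ and $\|d^k\|\le\|m_f+K^*u^k\|$.

The next two lemmas are proved in the Appendix. Both assume (5) and (12).

**Lemma 3.** *For a saddle point $z^*$ and $k\ge1$, let $h^k=H(f^k-f^*)$ and*

$$V_k=\|z^k-z^*\|^2+\tfrac{\lambda^*+\underline\lambda}2\|h^k\|_2^2+\tfrac12[d^{k-1}]^2+\tfrac\mu8\|Hd^{k-1}\|_2^2+2\|v^{k-1}-\tfrac34w^{k-1}\|^2.$$

*Then $V_k-V_{k+1}\ge[d^k]^2+\|u^k+\frac12w^k\|^2$. Moreover, $z^k$ converges to a saddle point and $\lambda_k\to\lambda^*$.*

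Since $\underline\lambda<\mu/2<\lambda^*$, we may fix $\lambda'\in(\mu/2,\lambda^*)$.

**Lemma 4.** *Suppose that $k\ge1$ and $\lambda_j\ge\lambda'$ for all $j\ge k$. Then*

$$\sup_{j\ge k}\|m^j\|^2+\sum_{j\ge k}\big(\|v^j\|^2+\|Hd^j\|_2^2\big)\le C\|m^k\|^2. \tag{16}$$

*If $H$ is invertible and $z^*=\lim z^j$, then also*

$$\sum_{j\ge k}\|m^j\|^2\le C\|m^k\|\big(\|m^k\|+\|z^k-z^*\|\big). \tag{17}$$

*The constants do not depend on $k$ or $z^0$.*

We now derive the rates. By Lemma 3, the hypothesis of Lemma 4 holds for large $k$, and $S_k=\sum_{j\ge k}\|m^j\|^2$ tends to zero. By (16), $k\|m^k\|^2\le CS_{\lceil k/2\rceil}$, so $\|m^k\|=o(k^{-1/2})$.

Let $H$ be invertible. Unless $S_k$ is eventually zero, (17) gives

$$\frac1{S_{k+1}}-\frac1{S_k}\ge\frac{\|m^k\|^2}{S_k^2}\ge\frac1{C(\|m^k\|+\|z^k-z^*\|)^2}\longrightarrow\infty.$$

Hence $S_k=o(1/k)$ and $\|m^k\|=o(1/k)$.

If $z^0$ is close to a saddle point $z^*$, then $V_1\le C\|z^0-z^*\|^2$, because the iteration is Lipschitz and fixes $z^*$. All iterates then stay close to $z^*$, and by (13) all $\lambda_k$ stay close to $\lambda^*$. So Lemma 4 applies from $k=1$, and the bounds above hold uniformly, with $O$ in place of $o$.

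Combining these bounds with (9)–(11), (14) and (15) proves our main result.

**Theorem 1.** *Assume (5) and (12). For the original algorithm, (12) reduces to (3). Let $\nu=1$ if $H$ is invertible and $\nu=1/2$ otherwise. Then, from every starting point:*

*(a) $z^k$ converges to a saddle point $z^*$, so that $f^*$ solves (2), and $\lambda_k\to\lambda^*$.*

*(b) $\|H(f^k-f^*)\|_2+|\lambda_k-\lambda^*|=o(k^{-\nu/2})$.*

*(c) If $c$ is outside the finite set $E$ of Lemma 2, then for all large $k$,*

$$|\lambda_k-\lambda^*|\le C\|z^k-z^{k-1}\|=o(k^{-\nu}),$$

*where $C$ does not depend on the starting point.*

*With $O$ in place of $o$, these bounds are uniform over starting points in a neighbourhood of any saddle point.*

### B. Choice of the Floor

The floor can be chosen without knowing $\lambda^*$. Set

$$\underline\lambda=\min\Big\{\lambda\ge0:\ 3s\nabla^T\nabla\preceq\frac4tI+2\lambda H^TH\Big\}. \tag{18}$$

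For a periodic blur, this number is read off from the Fourier symbols. It is zero when $st\|\nabla\|^2\le4/3$.

**Corollary 1.** *Assume (4) and (5). With the floor (18), all conclusions of Theorem 1 hold. With no floor, they hold for starting points near a saddle point.*

*Proof:* Let $W(a)=\frac4tI+aH^TH-3s\nabla^T\nabla$. Since $W(2\lambda^*)\succ0$, we have $\underline\lambda<\lambda^*$. Also $W(\mu)=\frac16W(2\lambda^*)+\frac56W(2\underline\lambda)\succ0$, so (12) holds. From a start near a saddle point the floor is never reached, and the two algorithms produce the same iterates. ∎

For denoising, (4) holds if $s<\frac1{6t}+\frac{\lambda^*}{12}$, whereas [3] requires $s\le\frac1{16t}$.

## IV. Examples

All examples use periodic boundary conditions.

### A. Example 1—The constants in (4)

Take $H=I$ and a $2l\times1$ image with $l\ge3$. Let $g=1$ on the first $l$ pixels and $g=-1$ on the others. Let $p^\circ$ equal $-1$ at the upward jump and $+1$ at the downward jump, and let it be linear in between. Then $\mathrm{div}\,p^\circ=2g/l$. For $\lambda\ge1$, the image $f_\lambda=(1-\frac2{\lambda l})g$ satisfies (6) with $p^\circ$. Choose $c=\|f_1-g\|_2$, so that $\lambda^*=1$.

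Let $\nabla_0$ be $\nabla$ with its two jump entries set to zero. Let $\varphi$ be a Euclidean unit eigenvector of $\nabla_0^T\nabla_0$ for its largest eigenvalue $\sigma=4\cos^2\frac\pi{2l}$. Then $\varphi\perp g$. For $t>0$ and $\lambda>1$, put $s=(4/t+2\lambda)/(3\sigma)$, $\rho=c\sqrt{1-\lambda^{-2}}$, and

$$f^k=f_\lambda+(-1)^k\rho\varphi,\qquad p^k=p^\circ-(-1)^k\tfrac s2\rho\nabla_0\varphi,\qquad q^k=p^\circ-(-1)^k\tfrac{3s}2\rho\nabla_0\varphi.$$

For $\lambda$ close to $1$, $\rho$ is small and the projections act only at the two jumps. So Steps 1 and 3 hold. Step 2 holds with $\lambda_{k+1}=\lambda$, because $\|r^{k+1}\|_2=c$ and

$$d^k/t+\mathrm{div}\,q^k+\lambda r^{k+1}=(-1)^k\rho\big(\tfrac32s\sigma-\tfrac2t-\lambda\big)\varphi=0.$$

This is a nonconvergent orbit for every floor $\underline\lambda\le\lambda^*$. As $l\to\infty$ and $\lambda\downarrow1$, we have $3s\|\nabla\|^2\to4/t+2\lambda^*$. Hence neither $4$ nor $2$ can be increased in (4).

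### B. Example 2—A slowly converging image

From now on, $\underline\lambda=0$ and $st<1/6$. We build into TV a chain of quadratic inequalities, of the kind used for poor error bounds in conic programming [14].

Take an $n\times n$ grid with $n\ge4$, and let $M=2^{n-2}$. Put $\Delta_l=\{(i,j):i+j\equiv l\pmod n\}$, $F=\Delta_0\cup\Delta_1$ and $B=F\cup\Delta_2$. For a contrast $\kappa\ge1$, let $f^\circ=0$ on $B$ and $f^\circ=(l-2)\kappa$ on $\Delta_l$ for $3\le l<n$. Then $\nabla f^\circ$ vanishes exactly on $F$. Write $\pi_i=(i,1-i)$, $1\le i\le n$, for the pixels of $\Delta_1$. Define

$$p^\circ=-\frac{\nabla f^\circ}{|\nabla f^\circ|}\text{ off }F,\qquad p^\circ=0\text{ on }\Delta_0,\qquad p^\circ_{\pi_i}=(1,0)\ (i<n),\qquad p^\circ_{\pi_n}=(0,1).$$

Suppose that $H$ is invertible and that $z^*=(\theta f^\circ,p^\circ)$ is a saddle point for some $\theta\in[\frac12,1]$. Examples 3 and 4 give such data.

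For an $\eta$-solution near $z^*$ with $\eta$ small, we have $p=b/|b|$ at each pixel off $F$, where $b=Kf+m_p$. So $\delta=p-p^\circ$ satisfies

$$\|\delta|_{F^c}\|\le C(\|f-f^*\|+\eta)/\kappa, \tag{19}$$

with $C$ depending only on $n$, $s$ and $t$.

*The chain.* For $p\in A$, let $x_i$ be the second component of $\delta_{\pi_i}$, and let $e=\|\mathrm{div}\,\delta\|_2+\|\delta|_{F^c}\|_2$. For $i<n$, the disc constraint forces the first component of $\delta_{\pi_i}$ to be at most $-x_i^2/2$. The divergence at $(i+1,1-i)$ then gives $x_{i+1}\ge x_i^2/2-2e$. The disc constraint at $\pi_n$ gives $x_n\le0$. By backward induction, for $e\le1$,

$$|x_2|^M\le Ce. \tag{20}$$

*A nearly optimal dual point.* For small $\varepsilon>0$, put $\xi_1=\xi_{n+1}=0$ and $\xi_i=\varepsilon^{2^{i-2}}$ for $2\le i\le n$. Form $p_\varepsilon$ from $p^\circ$ by adding $(-\xi_{i+1},\xi_i)$ at $\pi_i$ for $i<n$, and $(\xi_{i+1},-\xi_{i+1})$ at $(i,-i)$ for $1\le i\le n$. Then $p_\varepsilon\in A$. Adding also $(0,\xi_n)$ at $\pi_n$ would make the perturbation divergence free. Hence $\|\mathrm{div}(p_\varepsilon-p^\circ)\|_2=\sqrt2\,\varepsilon^M$.

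The dual objective

$$\Phi(p)=-\min_{f\in D}\langle Kf,p\rangle=c\|H^{-T}\mathrm{div}\,p\|_2-\langle H^{-1}g,\mathrm{div}\,p\rangle_2$$

is minimized over $A$ at $p^\circ$. Near $p^\circ$ it is a smooth function of $\mathrm{div}\,p$. Its gradient is $-Kf(p)$, where $f(p)$ is the minimizing image. Since $Kf^*=0$ on $F$, we get $\Phi(p_\varepsilon)-\Phi(p^\circ)=O(\varepsilon^{2M})$.

Let $\eta=C\varepsilon^{2M-1}$ with $C$ large, and let $p$ minimize $\Phi+\eta\|\cdot-p_\varepsilon\|$ over $A$. Then $\|p-p_\varepsilon\|_2\le\varepsilon/2$, so $x_2\ge\varepsilon/2$ and $\delta=O(\varepsilon)$. The image $f=f(p)$ and its multiplier $\lambda$ complete $p$ to an $\eta$-solution with $m_f=0$. By (10), (19) and $\mathrm{div}\,p=-\lambda H^Tr$, we have $e\le C(\|f-f^*\|+\eta)$. Thus (20) gives

$$\|f-f^*\|\ge\varepsilon^M/C. \tag{21}$$

*The orbit.* Start the algorithm at this $(f,p)$. By (14)–(16), we have $\|m^j\|\le C\eta$ and $\sum_j(\|d^j\|^2+\|m_f^j\|^2)\le C\eta^2$. By the Cauchy–Schwarz inequality and (10),

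$$\|f^j-f\|+|\lambda_j-\lambda|\le C\sqrt k\,\eta\qquad(1\le j\le2k). \tag{22}$$

Choose $\varepsilon=\omega k^{-1/(2M-2)}$ with $\omega$ small and fixed. The right side of (22) is then $C\omega^{M-1}\varepsilon^M$, so

$$\|f^j-f^*\|\ge\varepsilon^M/C\qquad(j\le2k),\qquad \varepsilon^M\asymp k^{-M/(2M-2)}. \tag{23}$$

### C. Example 3—An exceptional noise level

Take $H=I$, $g=f^\circ+\mathrm{div}\,p^\circ$ and $c=\|\mathrm{div}\,p^\circ\|_2$. Then $(f^\circ,p^\circ)$ is a saddle point with $\lambda^*=1$. For the starting point of Example 2, the error $x=f-f^\circ$ nearly satisfies three linear conditions. The constants below do not depend on $\kappa$.

1. From $\|r\|_2=c$ we get $\langle x,\mathrm{div}\,p^\circ\rangle_2=\frac12\|x\|_2^2$.
2. From $m_f=0$ we get $\lambda x=(\lambda-1)\mathrm{div}\,p^\circ-\mathrm{div}\,\delta$. Images that are constant on $B$ have zero gradient on $F$. By (19), the projection of $x$ onto these images is $O(|\lambda-1|+\eta+\|x\|/\kappa)$.
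3. On $F$, the vector $b=Kx+m_p$ equals $|b|\,p$ at each pixel. So each component of $\nabla x$ on $F$ at which $p^\circ$ vanishes is $O(\eta+\varepsilon\|x\|)$. These edges connect all pixels of $B$ except $P=(n,2-n)$.

If all the error terms were zero, conditions 2 and 3 would make $x$ a multiple of $\mathbf 1_P-\mathbf 1_B/(3n)$. Now $\mathrm{div}\,p^\circ$ equals $-2-\sqrt2$ at $P$ and has mean $-2\sqrt2/3$ on $B$. So condition 1 would force $x=0$. Consequently

$$\|x\|\le C\big(|\lambda-1|+\eta+(\kappa^{-1}+\varepsilon+\|x\|)\|x\|\big).$$

Fix $\kappa$ large. By (21), $|\lambda-1|\ge\varepsilon^M/C$ for small $\varepsilon$. By (22), with $\omega$ small, $|\lambda_k-\lambda^*|\ge k^{-M/(2M-2)}/C$. Since $M\ge4$, this value of $c$ lies in $E$.

### D. Example 4—The exponent 1

Since $\langle f^\circ,\mathrm{div}\,p^\circ\rangle_2=\mathrm{TV}(f^\circ)>0$, there is a positive definite $H$ with $H^TH f^\circ=\mathrm{div}\,p^\circ$. This $H$ need not be a convolution. Let $g=Hf^\circ$, so that $\|g\|_2^2=\mathrm{TV}(f^\circ)$. For every $0<c\le\|g\|_2/2$, Example 2 applies with $\theta=1-c/\|g\|_2$, $\lambda^*=\|g\|_2/c$ and $r^*=-g/\lambda^*$.

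Pairing $m_f^j$ with $f^\circ$ and using $\|r^j\|_2=c$ gives

$$c\|g\|_2(\lambda_j-\lambda^*)=\tfrac12\lambda_j\lambda^*\|r^j-r^*\|_2^2-G_j-\langle f^\circ,m_f^j\rangle,$$

where $G_j=\mathrm{TV}(f^\circ)-\langle Kf^\circ,p^j\rangle=\frac12\sum_{F^c}|\nabla f^\circ|\,|p^j-p^\circ|^2$.

By (19), $G_j\le C_1\|r^j-r^*\|_2^2+O(\eta^2)$, with $C_1$ independent of $c$. For all small $c$ we have $\frac12\lambda_j\lambda^*\ge2C_1$. Some $j\in[k,2k]$ has $\|m_f^j\|\le C\eta/\sqrt k=o(\varepsilon^{2M})$. For this $j$, (23) gives $\lambda_j-\lambda^*\ge k^{-M/(M-1)}/C$.

Taking $n$ large, we obtain the following counterpart to the uniform bounds in Theorem 1.

**Theorem 2.** *Let $\tau>0$, $st<1/6$ and $\underline\lambda=0$. In each case below, there is a saddle point such that every neighbourhood of it contains, for each large $k$, a starting point with the stated bounds.*

*(i) For $H=I$ and some $g$ and $c$ satisfying (5), $|\lambda_k-\lambda^*|\ge k^{-1/2-\tau}$.*

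*(ii) For some invertible $H$, some $g$, and every sufficiently small $c>0$, we have $\|f^k-f^*\|\ge k^{-1/2-\tau}$ and $\max_{k\le j\le2k}|\lambda_j-\lambda^*|\ge k^{-1-\tau}$.*

## V. Conclusion

Under assumption (5), the curvature of the discrepancy constraint enlarges the step-size region of the Wen–Chan algorithm to (3), and a computable floor extends it to the sharp region (4). For all but finitely many noise levels, the length of the last step controls the parameter error. For invertible $H$, the parameter then has twice the worst-case convergence exponent of the image. The constants in the rates depend on the data and are not explicit. We have not determined the best constant in (3) for global convergence without a floor. It lies between $1/3$ and $2$.

## VI. Appendix

Both proofs add inequalities along cycles. Using monotonicity between consecutive iterates to enlarge step sizes follows [6], [7]. The longer cycles play the role of Zames–Falb multipliers [15].

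For a cycle $x_1\to\dots\to x_l\to x_1$ in $A$, with normals $\nu_i\in N_A(x_i)$,

$$\sum_i\langle\nu_i,x_i-x_{i+1}\rangle\ge0. \tag{24}$$

We use the normals $a^k$, $b^k$ and $Kf^*$ at $q^k$, $p^k$ and $p^*$ respectively.

For a cycle among the images $f^k$ ($k\ge1$) and $f^*$, with $n_i=t\lambda_iH^Tr_i$,

$$\sum_i\langle n_i,f_i-f_{i+1}\rangle\ge\tfrac12\sum_i\lambda_i\|H(f_i-f_{i+1})\|_2^2. \tag{25}$$

Indeed, the difference of the two sides is $\frac12\sum_i(\lambda_i-\underline\lambda)(\|r_i\|_2^2-\|r_{i+1}\|_2^2)$, and $\lambda_i>\underline\lambda$ implies $\|r_i\|_2=c$.

Let $L$ be the backward shift, $(Lx)^k=x^{k-1}$. By (13), the increments $\alpha^k=a^k-b^k$, $\beta^k=b^{k+1}-a^k$ and $\gamma^k=n^{k+1}-n^k$ are

$$\alpha=(L-1)u+Lv,\qquad \beta=w-v,\qquad \gamma=(L-1)d-K^*(u+Lv). \tag{26}$$

### A. Proof of Lemma 3

*Proof:* We drop the index $k$ and mark the index $k-1$ by a minus sign. Add (25) for $f^*\to f^{k+1}\to f^*$ and (24) for $p^*\to q^k\to p^{k+1}\to p^*$. By (6) and (13), the terms containing $K$ sum to $\langle w,v\rangle$, and we obtain

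$$\|z^k-z^*\|^2-\|z^{k+1}-z^*\|^2\ge\|d\|^2+\|u\|^2+\|v\|^2-2\langle w,v\rangle+(\lambda^*+\underline\lambda)\|h^{k+1}\|_2^2.$$

From the right side subtract $\langle\gamma,d\rangle-\underline\lambda\|Hd\|_2^2+\langle\beta,v\rangle$, which is nonnegative by (24) and (25). By (26), the result equals

$$\begin{aligned}&2[d]^2-[d,d_-]+\|u+\tfrac12w\|^2+2\|v_--\tfrac34w_-+\tfrac14w\|^2\\&\qquad+2\|v-\tfrac34w\|^2-2\|v_--\tfrac34w_-\|^2+J,\end{aligned}$$

where

$$J=(\lambda^*+\underline\lambda)\|h^{k+1}\|_2^2+\underline\lambda\|Hd\|_2^2-\tfrac\mu4\big(2\|Hd\|_2^2-\langle Hd,Hd_-\rangle_2\big).$$

We have $2[d]^2-[d,d_-]\ge\frac32[d]^2-\frac12[d_-]^2$. To bound $J$, use

- $\langle Hd,Hd_-\rangle_2\ge-\frac12(\|Hd\|_2^2+\|Hd_-\|_2^2)$,
- $\frac34\mu-\underline\lambda=\frac14(\lambda^*+\underline\lambda)$,
- $\|Hd\|_2^2\le2\|h^{k+1}\|_2^2+2\|h^k\|_2^2$.

These give

$$J\ge\tfrac{\lambda^*+\underline\lambda}2\big(\|h^{k+1}\|_2^2-\|h^k\|_2^2\big)+\tfrac\mu8\big(\|Hd\|_2^2-\|Hd_-\|_2^2\big).$$

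This proves the inequality for $V_k$.

It follows that $z^k$ is bounded and that $d^k$, $u^k$, $v^k$ and $m^k$ are square summable. By (24) and (25), $\langle m^k,z^k-z^*\rangle\ge\frac12\lambda^*\|h^k\|_2^2$, so $r^k\to r^*$. Since $H^Tr^*\ne0$, (13) shows that $\lambda_k$ is bounded. Every cluster point of $(z^k,\lambda_k)$ satisfies (6) and $\|r\|_2=c$, so it is a saddle point with multiplier $\lambda^*$. Take it as $z^*$. Then $V_k$ is nonincreasing and tends to zero along a subsequence, so $z^k\to z^*$. ∎

### B. Proof of Lemma 4

*Proof:* By (14) and (15), the steps with indices $k,\dots,k+6$ are $O(\|m^k\|)$. We sum all cycle inequalities over $j\ge k+3$. The sums converge by Lemma 3, and the index shifts used below change them by $O(\|m^k\|^2)$. We write $\simeq$ for equality of such sums up to this error.

By summation by parts, each cycle in the table has left side

$$\simeq\langle\alpha,Q_1u+Q_2v\rangle+\langle\beta,Q_3u+Q_4v\rangle$$

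in (24). Each cycle returns to its first point.

| Cycle | $Q_1$ | $Q_2$ | $Q_3$ | $Q_4$ |
|---|---|---|---|---|
| $p^{j-1},q^j,q^{j+1}$ | $L^{-1}+3+2L+L^2$ | $1+2L+L^2$ | $2L^{-1}+2+L$ | $2+L$ |
| $p^{j-1},q^{j-1},q^j,p^{j+1}$ | $2+L$ | $L$ | $L^{-1}+2+L$ | $2+L$ |
| $q^{j-1},q^j,p^j$ | $1$ | $0$ | $L^{-1}$ | $1$ |
| $q^{j-1},q^j,p^{j+1},p^j$ | $1$ | $0$ | $L^{-1}+1$ | $2$ |
| $q^j,p^{j+1}$, three times | $0$ | $0$ | $0$ | $3$ |
| Total | $L^{-1}+7+3L+L^2$ | $1+3L+L^2$ | $5L^{-1}+5+2L$ | $10+2L$ |

Add (25) three times for the cycle $f^{j-1},f^j,f^{j+1}$ and three times for the cycle $f^j,f^{j+1}$. Their left sides total $\simeq\langle\gamma,(9+3L)d\rangle$. Their right sides total at least $6\lambda'\sum\|Hd^j\|_2^2$.

Now substitute (26), with $Q_1,\dots,Q_4$ the totals, and write $\tilde x=(1-L^{-1})x$. The terms are

$$\begin{aligned}\langle(L-1)d,(9+3L)d\rangle&\simeq-3\|\tilde d\|^2,\\ \langle w,Q_3u+Q_4v\rangle-\langle u+Lv,(9+3L)w\rangle&\simeq7\langle\tilde w,v\rangle-2\langle\tilde w,\tilde u\rangle,\\ \langle(L-1)u,Q_1u\rangle&\simeq-2\|\tilde u\|^2,\\ \langle Lv,Q_2v\rangle-\langle v,Q_4v\rangle&\simeq-7\|v\|^2,\\ \langle(L-1)u,Q_2v\rangle+\langle Lv,Q_1u\rangle-\langle v,Q_3u\rangle&\simeq0.\end{aligned}$$

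Their sum is

$$-3\big(\|\tilde d\|^2-\tfrac34\|\tilde w\|^2\big)-2\|\tilde u+\tfrac12\tilde w\|^2-7\|v-\tfrac12\tilde w\|^2.$$

Since $\sum\|H\tilde d^j\|_2^2\le4\sum\|Hd^j\|_2^2$, we conclude that

$$\sum_{j\ge k+3}\Big(3[\tilde d^j]^2+7\|v^j-\tfrac12\tilde w^j\|^2+(6\lambda'-3\mu)\|Hd^j\|_2^2\Big)\le C\|m^k\|^2.$$

As $2\lambda'>\mu$ and $\|\tilde w^j\|\le C[\tilde d^j]$, this bounds the sum in (16).

Next, (24) and (25) give $\langle m^{j+1}-m^j,z^{j+1}-z^j\rangle\ge0$. By (14), $z^{j+1}-z^j=(K^*v^j,0)-m^{j+1}$. Hence $\|m^{j+1}\|^2\le\|m^j\|^2+\|K^*v^j\|^2$, which completes the proof of (16).

Finally, let $H$ be invertible. Then (14) and (16) give $\sum_{j\ge k}(\|d^j\|^2+\|m_f^j\|^2)\le C\|m^k\|^2$. Put $\ell_j=\langle Kf^j,p^j\rangle$, so that $\ell_j\to T(c)$. From $\langle b^{j+1},p^{j+1}-p^j\rangle\ge0$ and $\langle n^j,d^j\rangle\le0$,

$$\|m_p^{j+1}\|^2\le\langle Kf^{j+1},p^{j+1}-p^j\rangle=\ell_{j+1}-\ell_j-\langle d^j,m_f^j-n^j\rangle\le\ell_{j+1}-\ell_j+\|d^j\|\|m_f^j\|.$$

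Since $b^k\in N_A(p^k)$ and $f^k\in D$, we also have

$$\ell_k\ge\langle Kf^k,p^*\rangle-\|m^k\|\|p^k-p^*\|\ge T(c)-\|m^k\|\|z^k-z^*\|.$$

Summing over $j\ge k$ gives (17). ∎
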